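# The Knuth-Yao Speedup and Its Height-Restricted Borchers-Gupta Extension are Optimal for General Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Knuth-Yao technique solves an interval recurrence on $n$ keys in $O(n^2)$ time. The Borchers-Gupta extension, which has $k$ layers and weights that depend on the splitting point, takes $O(kn^2)$ time. Bein, Golin, Larmore, and Zhang derived both bounds from total monotonicity and achieved them online.

We prove matching unconditional lower bounds for general weights satisfying the quadrangle and monotonicity conditions. They hold for randomized algorithms, for polynomially bounded integer weights, and when only the final optimum is wanted. The Knuth-Yao recurrence requires $\Omega(n^2)$ weight evaluations. The height-restricted Borchers-Gupta recurrence requires $\Omega(kn^2)$ whenever $4\log_2 n\le k\le n/6$. An online algorithm that cannot reread old weights needs $\Omega(n^2\log n)$ and $\Omega(kn^2\log n)$ bits of memory, respectively, which is the size of the entire table. Finally, under the Orthogonal Vectors hypothesis and for $k=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, the factor $k$ cannot be polynomially reduced even when the weights ignore the splitting point.

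## 1. Introduction

### 1.1. History

Knuth [1971] showed how to construct an optimal binary search tree on $n$ keys in $O(n^2)$ time. Yao [1980] extended the method to the recurrence
$$B(u,u+1)=0,\qquad B(u,v)=w(u,v)+\min_{u<t<v}\big(B(u,t)+B(t,v)\big),\tag{1}$$
where $0\le u<v\le N=n+1$, and $w$ is monotone and satisfies a quadrangle inequality (QI). Wessner [1976] and Itai [1976] found optimal search trees of height at most $k$ in $O(kn^2)$ time. Borchers and Gupta [1994] obtained that bound for recurrences of the form
$$B_r(u,v)=\min_{u<t<v}\big(w(u,t,v)+aB_{f(r)}(u,t)+bB_{g(r)}(t,v)\big),\qquad r\le k.\tag{2}$$

Bein et al. [2009] decomposed the Knuth-Yao (KY) and Borchers-Gupta (BG) tables into totally monotone matrices. Matrix searching [Aggarwal et al. 1987; Larmore and Schieber 1991] then adds a key at either end in $O(n)$ and $O(kn)$ time, respectively.

These bounds equal the number of table entries produced. Usually, however, only one entry is wanted, and Monge structure often allows most of a table to be skipped. The one-dimensional analog of (2) is an example. Shortest $k$-link paths in a Monge graph have a natural $O(kn)$ algorithm, but Aggarwal et al. [1994] reduced the dependence on $k$, and Chi and Lian [2026] obtain $O(n\log n)$ for all $k$.

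We show that no such saving is possible for (1) or (2). We know of no earlier unconditional superlinear lower bound for computing a single entry of either. Our results concern general weights. We claim nothing about the additive weights of Knuth's original problem.

### 1.2. Definitions

The integers $0,\dots,N$ are *vertices*, and $1,\dots,n$ are *keys*. Our pair $(u,v)$ is the interval $(i,j)=(u,v-1)$ of Bein et al. Logarithms are binary, $y_+=\max(y,0)$, and $[\,\cdot\,]$ is the indicator of a condition.

A *tree* is a binary search tree. Its root has depth 1, and its *height* is the largest depth. The subtree of a key $t$ consists of the keys strictly between two vertices $\ell(t)$ and $\rho(t)$. We call $(\ell(t),\rho(t))$ the *chord* of $t$. The cost of a tree is
$$w(\mathcal T)=\sum_t w(\ell(t),t,\rho(t)),$$
where two-variable weights ignore the middle argument. A *right path* is a tree with no left children.

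*Definition 1.* The *slack* of a function $F$ on a unit square is
$$F(x+1,y)+F(x,y+1)-F(x,y)-F(x+1,y+1).$$
For a function of three variables, any two may play the roles of $x,y$ while the third is fixed. A function is *Monge* if every unit square in its domain has nonnegative slack.

*Definition 2.* A function $w(u,v)$ on $u<v$, or $w(u,t,v)$ on $u<t<v$, is *admissible* if it is nonnegative, Monge, nonincreasing in $u$, and nondecreasing in $v$.

Summing unit squares shows that the Monge condition is Yao's QI for two variables and the generalized QI of Borchers and Gupta for three. The last two conditions are monotonicity in the lattice of intervals.

*Observation 1.* Sums of admissible functions are admissible. So is $\alpha(u)\beta(v)$ when $\alpha\ge0$ is nonincreasing and $\beta\ge0$ is nondecreasing.

*Observation 2.* For a set $Y$ of keys, $\chi_Y(u,v)=|\{y\in Y:y>u\}|$ is admissible. Up to a constant independent of $\mathcal T$, the cost $\chi_Y(\mathcal T)$ counts the pairs $(t,y)$ with $y\in Y$ in the left subtree of $t$.

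Indeed, $t$ pays for the members of $Y$ in its left subtree and for those that are at least $t$.

### 1.3. Mathematical Framework

The *height-restricted BG problem* is (2) with $a=b=1$ and $f(r)=g(r)=r-1$. Its boundary values are $B_r(u,u+1)=0$, and $B_0(u,v)=\infty$ for $v>u+1$. Thus $B_k(0,N)$ is the least cost of a tree of height at most $k$.

*Note:* Bein et al. print (2) without separate values for layer 0. Some such values are needed for $k$ to matter, since otherwise all layers coincide by induction on $v-u$. We therefore check that their upper bounds apply to the boundary values above.

**Lemma 1.** *For admissible $w$, the height-restricted BG problem can be solved in $O(kn^2)$ time, and online in $O(kn)$ time per key.*

PROOF. Replace layer 0 by $\Xi\,(v-u-1)$, where $\Xi$ is larger than the cost of any tree and may be treated symbolically. This preserves all finite entries. Layer 0 now satisfies the QI, and $B_r\le B_{r-1}$ by induction.

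Yao's argument carries the QI from layer $r-1$ to layer $r$. Let $u<u'<v<v'$, and let $t$ be an optimal split for $(u,v')$.

- Suppose $v=u'+1$. By symmetry assume $t\le u'$. Split $(u,v)$ at $t$, and use monotonicity of $w$ together with $B_{r-1}(t,v)+B_r(u',v')\le B_{r-1}(t,v')$.
- Otherwise let $y$ be an optimal split for $(u',v)$. Split $(u,v)$ at $\min(t,y)$ and $(u',v')$ at $\max(t,y)$. Apply the generalized QI to $w$ and the QI to $B_{r-1}$.

Lemma 15 of Bein et al. [2009] states that, when the layers satisfy the QI and $w$ satisfies the generalized QI, each row and each column of a layer consists of the row minima of a Monge matrix. Each is therefore found in $O(n)$ time. □

Our main result matches the static bound.

**Theorem 1.** *There is a constant $c$ such that the following hold for randomized algorithms that succeed with probability at least $2/3$ on all admissible integer weights bounded by $n^c$.*

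*(a) If $4\log n\le k\le n/6$, computing $B_k(0,N)$ in the height-restricted BG problem requires $\Omega(kn^2)$ evaluations of $w(u,t,v)$.*

*(b) Computing $B(0,N)$ in (1) requires $\Omega(n^2)$ evaluations of $w(u,v)$.*

For $k=\lfloor n/6\rfloor$, a constant fraction of the cubic weight table must be read. In that case the QI gives no asymptotic saving in evaluations. Part (b) also applies to the general system of Wachs [1989], which contains (1) [Bein et al. 2009, Section 5.1].

The difficulty is that an adversary can lower an unread weight only where the QI has slack, and slack tends to destroy ties between trees. We must build one instance in which $\Omega(kn^2)$ triples have slack and each occurs in an optimal tree for the whole problem.

### 1.4. Online Algorithms

A *right-online* algorithm proceeds in steps $v=1,\dots,N$. At step $v$ it has access to the weights whose last argument is $v$. Whatever it needs from earlier steps must be kept in memory.

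By Theorem 1, the $O(n)$ and $O(kn)$ step times of Bein et al. are optimal, even in the amortized sense. Their algorithms also store the whole table, and this too is necessary.

**Theorem 2.** *Under the assumptions of Theorem 1, a right-online algorithm needs $\Omega(kn^2\log n)$ bits of memory in case (a) and $\Omega(n^2\log n)$ bits in case (b). This holds even if it has unlimited time and reports only the final optimum.*

Sections 2 and 3 give three constructions, which combine into a general simulation lemma. Section 4 deduces Theorems 1 and 2. Section 5 gives a conditional bound for height-restricted trees with two-variable weights.

## 2. The First Construction

We first force the top of a tree into a prescribed shape, while leaving each of its nodes a choice of key.

Partition the vertices into intervals called *classes*. The first is $\{0\}$, the last is $\{N\}$, and the others are *inner*. The *length* of a pair of classes is the difference of their positions in this list.

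*Definition 3.* A *plan* is an ordered partition $G_1,\dots,G_g$ of the inner classes into groups of size one or two. A *shape* is a search tree on the inner classes obtained by inserting the groups in order, with the members of each group in either order. The chords of a shape are pairs of classes, each of length at least two. A plan is *balanced* if all its shapes have the same multiset of chord lengths and the same sum of depths in each group.

In a tree on the keys, the *top* of a class is its unique key of least depth. The lowest common ancestor of two tops is a top, so the tops induce a search tree on the inner classes.

A tree is *regular* if every ancestor of a top is a top and the induced tree is a shape. In a regular tree, the other keys form subtrees lying between consecutive tops, where we count $0$ and $N$ as tops. We call these subtrees *pockets*.

Suppose that every pair $(A,B)$ that is a chord of some shape carries an integer Monge matrix $F_{AB}$ on $A\times B$. Its *slopes at $A$* are the numbers $F_{AB}(u,v)-F_{AB}(u+1,v)$. Its *slopes at $B$* are the numbers $F_{AB}(u,v+1)-F_{AB}(u,v)$. We write $\|F\|$ for the largest absolute entry.

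*Definition 4.* The family is *nested at* a class $V$ if all slopes at $V$ are nonnegative and, whenever two pairs have $V$ on the same side, every slope at $V$ of the shorter pair is at most every slope at $V$ of the longer.

**Lemma 2.** *Given a balanced plan, a family nested at every class, and an integer $\Lambda\ge0$, there are an admissible integer function $w(u,v)$ and a constant $c_0$ such that:*

*(a) $w-F_{AB}$ is constant on $A\times B$;*

*(b) a regular tree costs $c_0$ plus the sum of the $F$-entries at the chords of its tops;*

*(c) every other tree costs at least $c_0+\Lambda$.*

*The values of $w$ are polynomially bounded in $n$, $8^g$, $\|F\|$, and $\Lambda$.*

PROOF. We build $w$ as a sum of three terms.

Let $\sigma(A,B)$ be the largest slope at $A$ of a given matrix $F_{AB'}$ with $B'\le B$. Let $\tau(A,B)$ be the largest slope at $B$ of a given matrix $F_{A'B}$ with $A'\ge A$. Empty maxima are zero. Put $w_1=F_{AB}$ where a matrix is given. On every other pair $A\le B$, put
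$$w_1(u,v)=\sigma(A,B)(\max A-u)+\tau(A,B)(v-\min B).$$
Then $w_1$ vanishes on pairs of length at most one.

If $u$ and $u+1$ share a class, then $w_1(u,v)-w_1(u+1,v)$ is nonnegative and nondecreasing in $v$. Within a class this follows from the Monge property, and across classes it follows from nestedness. The symmetric statement holds if $v$ and $v+1$ share a class. So monotonicity can fail only across a class boundary, and a unit square can have negative slack only if both its coordinates cross boundaries.

On pairs of length $q$, let $w_2=4\|w_1\|\binom q2$. This has slack $4\|w_1\|$ on squares that cross boundaries in both coordinates, and slack zero on the others. It also grows by at least $4\|w_1\|$ whenever the length grows, except from length 0 to length 1, where $w_1$ vanishes. Hence $w_1+w_2$ is admissible. It vanishes on the chords of pocket keys. By balance, $w_2$ has the same total $c'$ on all regular trees.

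Give each class $V\in G_i$ the weight $\pi_V=8^{g-i}$, and put
$$w_3(u,v)=\sum_V\pi_V\,[u<\min V]\,[v>\max V].$$
This is admissible, and $w_3(\mathcal T)$ is the $\pi$-weighted sum of the depths of the tops. It is at least the weighted depth of the induced tree, with equality exactly when every ancestor of a top is a top.

We claim that every tree on the classes with least weighted depth is a shape. Suppose the groups before $G_i$ already form its upper part, as they would by insertion, and put $\pi=8^{g-i}$. The groups after $G_i$ weigh less than $2\pi/7$ in total. Consider a hanging subtree that contains members of $G_i$. Moving one node to the root of a search tree increases every other depth by at most one.

- If the subtree has one member of $G_i$ and this is not its root, moving it there gains at least $\pi$ and loses less than $2\pi/7$.
- If it has two members and they are not the root and a child of the root, two such moves gain at least $\pi$ and lose less than $4\pi/7$.

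The claim follows by induction on $i$. By balance, all shapes tie. Thus the regular trees are exactly the minimizers of $w_3$, and all other trees cost at least one more. Take $w=w_1+w_2+(\Lambda+c')w_3$. □

At many classes, nestedness can be arranged freely.

**Lemma 3.** *Suppose $V$ is the left member of some pair and the right member of some pair, and every pair containing $V$ is a chord of every shape. Let $\varphi$ be any integer function on $V$. We can add to these matrices functions of the $V$-coordinate alone, with sum $\varphi$, so that the family becomes nested at $V$. Slacks, and slopes at other classes, are unchanged.*

PROOF. Add $\varphi$ to one matrix, and let $L$ bound the absolute values of the resulting slopes at $V$. Write $y$ for the vertex in $V$. Add $-3Lqy$ to the $q$th shortest pair with $V$ on the left, and $3Lqy$ to the $q$th shortest pair with $V$ on the right. The family is now nested at $V$.

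These linear terms sum to a multiple of $y$. Cancel it by adding a negative multiple of $y$ to the longest pair of the first kind, or a positive multiple to the longest pair of the second kind. Either operation preserves nestedness. □

## 3. The Second and Third Constructions

A term $-ij$ gives a matrix positive slack. To retain ties we must cancel it with $+ij$, which is not Monge. The second construction, the *mirror*, permits one such cancellation using linearly many keys and logarithmic height. The third construction, the *meter*, uses the height restriction to permit further cancellations.

### 3.1. The Mirror

Take classes in the order
$$X_0=\{0\},X_1,\dots,X_h,\ \dots,\ Z_h,\dots,Z_1,Z_0=\{N\},$$
with a further class, called a *separator*, between each two consecutive ones. Both $X_s$ and $Z_s$ have $2^s$ vertices, labeled $0,\dots,2^s-1$. The labels run from right to left in $X_s$ and from left to right in $Z_s$. The plan begins with the groups $\{X_1,Z_1\},\dots,\{X_h,Z_h\}$ and ends with the separators.

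Fix a positive integer $\lambda_h$, and let $\lambda_{s-1}=15\lambda_s$. For $1\le s\le h$, write $\lambda=\lambda_s$, and let $x,z,x',z'$ be labels in $X_{s-1},Z_{s-1},X_s,Z_s$. Put $\bar z=z\bmod 2$. Level $s$ has five matrices:

| Pair | Entry |
|---|---|
| $(X_{s-1},Z_{s-1})$ | $8\lambda(2x+z)$ |
| $(X_s,Z_{s-1})$ | $2\lambda x'+8\lambda z$ |
| $(X_{s-1},Z_s)$ | $16\lambda x+\lambda z'+3\lambda$ |
| $(X_{s-1},X_s)$ | $6\lambda(2x-x')_++3\lambda[x'\le2x]$ |
| $(Z_s,Z_{s-1})$ | $3\lambda(2z-z')_++(1+\bar z)\lambda[z'\le2z]$ |

Let $\beta_s=0$ if $X_s$ is inserted before $Z_s$, and $\beta_s=1$ otherwise. A shape uses the second pair when $\beta_s=0$ and the third when $\beta_s=1$. It always uses the other three.

The first three matrices have zero slack. The fourth equals $\sum_{y\ge0}[x'\le y]\,\psi_y(x)$, where $\psi_y(x)=6\lambda[y<2x]+3\lambda[y=2x]$ is nondecreasing in $x$. Given the direction of the labels, it is Monge by Observation 1. The fifth is Monge in the same way.

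At $X_{s-1}$, the slopes in order of pair length are: values in $[0,12\lambda]$, then $16\lambda$, $16\lambda$, and $2\lambda_{s-1}=30\lambda$. At $Z_{s-1}$ they are: values in $[0,7\lambda]$, then $8\lambda$, $8\lambda$, and $\lambda_{s-1}=15\lambda$. On its other side, each class belongs to at most one pair, whose slopes are nonnegative. The family is therefore nested at $X_s$ and $Z_s$ for $s<h$.

Let $x_s,z_s$ be the labels of the tops, and let $S_s$ be the sum of the four entries used at level $s$. Define
$$E=\sum_{s=1}^h(S_s-4\lambda_s)+\lambda_h(2x_h+z_h).$$
Let $\langle y\rangle$ be the distance from $y$ to $\{0,1\}$, and put $\delta_s=\langle z_s-2x_s\rangle$. Thus $\delta_s=0$ exactly when $x_s=\lfloor z_s/2\rfloor$.

**Lemma 4.** *For all labels and insertion orders, $E\ge\lambda_h\delta_h/2$. For every value of $z_h$, some choice of the other labels and the orders gives $E=\delta_h=0$.*

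PROOF. Since $x_0=z_0=0$, we have $E=\sum_sE_s$, where
$$E_s=S_s+\lambda(2x'+z')-15\lambda(2x+z)-4\lambda .$$
Put $\beta=\beta_s$, $b=x'-2x$, $c=z'-2z$, and $e=z-2x$. Substitution gives $E_s/\lambda=P_1+P_2+P_3-4$, with
$$\begin{aligned}
P_1&=6(-b)_++3[b\le0]+(4-2\beta)b,\\
P_2&=3(-c)_++(1+\bar z)[c\le0]+(1+\beta)c,\\
P_3&=3(1-\beta)e+3\beta(1-e).
\end{aligned}$$
Checking $b\le0$ and $b\ge1$ separately gives
$$P_1\ge3-\beta+|b-\beta|,$$
with equality when $b=\beta$. Likewise,
$$P_2\ge1+\beta-[\bar z\ne\beta]+\langle c\rangle,$$
with equality when $\bar z=\beta$ and $c\in\{0,1\}$.

Write $\delta=\delta_{s-1}$. We claim that
$$P_3-[\bar z\ne\beta]\ge|e-\beta|-6\delta.$$
If $\delta=0$, then $e=\bar z$ and $P_3=3|e-\beta|$, which suffices. If $\delta\ge1$, use $P_3\ge-3\delta$ and $|e-\beta|\le\delta+1$.

Adding the three inequalities yields
$$E_s/\lambda\ge|b-\beta|+\langle c\rangle+|e-\beta|-6\delta.$$
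Since $z'-2x'=2(e-\beta)-2(b-\beta)+c$, we have $\delta_s\le2|e-\beta|+2|b-\beta|+\langle c\rangle$. Hence
$$E_s\ge\tfrac12\lambda_s\delta_s-6\lambda_s\delta_{s-1}\ge\tfrac12\lambda_s\delta_s-\tfrac12\lambda_{s-1}\delta_{s-1}.$$
Summing over $s$ proves the first assertion.

For the second, take $z_s=\lfloor z_h/2^{h-s}\rfloor$, $x_s=\lfloor z_s/2\rfloor$, and $\beta_s=z_{s-1}\bmod2$. At every level $b=e=\bar z=\beta$ and $c\in\{0,1\}$, so $E_s=0$. □

### 3.2. Meters and Networks

*Definition 5.* Let $m=2^{h-1}$ with $h\ge1$, and let $K\ge0$ be an integer. A *network* consists of the following.

- Variables $U_0,\dots,U_p$, with $p\ge2$. Each ranges over a finite initial segment of the nonnegative integers, listed *forward* or *backward*. The variables $U_0$ and $U_p$ are forward, with range $0,\dots,m-1$. Some $\nu$ of the others are *meters*, with range $0,\dots,K$.
- A triangulation of the polygon $U_0\cdots U_p$. Its sides and diagonals are *edges*. Each edge $e$ carries an integer matrix $F_e$ that is Monge when the values are listed in their given directions.
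- An integer $\kappa\ge0$.

An assignment $(a_0,\dots,a_p)$ is *synchronous* if all meters have the same value. Its *value* is
$$\mathrm{val}=\kappa a_0a_p+\sum_eF_e.$$
An *optimal assignment* is a synchronous assignment of least value.

We will place the values of each variable on consecutive vertices, in the given direction. Each edge then becomes a rectangle of chords. A tree *displays* an assignment if, in each such rectangle, its only chord is the one that the assignment specifies.

**Lemma 5.** *Consider a network with $\nu\ge1$ whose non-meter variables have $\mu$ values in total. Suppose that*
$$K\ge\log(n+1),\qquad k\ge2K+2h+p+3,\qquad n\ge8m+\mu+\nu k+K+2h+p+3.\tag{3}$$
*Then there is an admissible integer function $w(u,v)$ on $n$ keys with the following properties, where optimality refers to trees of height at most $k$.*

*(a) On the rectangle of each edge $e$, the slacks of $w$ are those of $F_e$.*

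*(b) The optimal cost is a known constant plus the value of an optimal assignment.*

*(c) Every optimal tree displays an optimal assignment, and every optimal assignment is displayed by an optimal tree.*

*If $\nu=0$ and $n\ge8m+\mu+2h+p+2$, the same holds with no height restriction. In both cases, the weights are polynomially bounded in $n,2^p,\kappa,\max_e\|F_e\|$, and they can be tabulated with $O(n^2)$ arithmetic operations.*

PROOF. We first build a *core* on $n-K-1$ keys, or on all $n$ keys if $\nu=0$.

*The plan.* Put classes $U_0,\dots,U_p$ in the middle of the mirror, again with separators. There are $2h+p+2$ separators in all. Each is a single vertex, except that the one next to $X_0$ absorbs any unused keys.

After the groups $\{X_s,Z_s\}$, insert $U_0$ and then $U_p$. Next insert the third corner of the triangle on the side $U_0U_p$, and continue recursively on both sides of that triangle. Finally insert the separators. The two separators of each mirror level form one group, and the others are inserted singly.

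This plan is balanced. Changing $\beta_s$ only exchanges depths within two groups and replaces one chord by another of equal length. Every shape has height at most $2h+p+2$. Besides the mirror chords, its chords are the network edges and the four pairs in (4) below.

We enlarge each meter class $U$ as follows. Let $\eta_U$ be the depth, in any shape, of the separator adjacent to the end of $U$ with the larger labels. Give $U$ the labels $0,\dots,k-1-\eta_U$. Extend its matrices by treating labels above $K$ as $K$, which preserves the Monge property. The inner classes $X_s,Z_s$ have fewer than $8m$ keys in total, so (3) leaves enough keys for all the classes.

*The weights.* Let $\Gamma=1+4\kappa m^2+2\sum_e\|F_e\|$, and take $\lambda_h=6\Gamma$. Write $x,z$ for the labels in $X_h,Z_h$, and put $y=\lfloor z/2\rfloor$. Use the matrices
$$\begin{aligned}
(X_h,Z_h)&:\ 6\Gamma(2x+z)-2\Gamma z-\Gamma y, &\qquad (U_0,Z_h)&:\ 2\Gamma z,\\
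(X_h,U_0)&:\ \kappa xa_0, & (U_p,Z_h)&:\ 2\Gamma(y-a_p)_+ .
\end{aligned}\tag{4}$$
All four are Monge. In order of pair length, the slopes at $X_h$ are: values in $[0,\Gamma]$, then $12\Gamma$ and $12\Gamma$. At $Z_h$ they are: values in $[0,2\Gamma]$, then $2\Gamma$, then values in $[3\Gamma,4\Gamma]$, and finally $6\Gamma$. So the family is nested at both classes.

Let $Y$ be the union of the meter classes. We will add the term $\Gamma(\nu K+1)\chi_Y$. Consider the pairs $(t,y')$ that Observation 2 counts in a regular tree.

If $t$ is a top and $y'$ lies in a meter class $U$, then whether the pair counts depends only on whether $y'$ is left of, equal to, or right of the top of $U$. The answer is the same in all shapes. These pairs therefore contribute a sum of functions of the individual meter labels $a_U$.

Let $\xi$ be the number of remaining pairs. Both members of such a pair lie in one pocket of a meter class. Thus $\xi=0$ exactly when all these pockets are right paths.

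Apply Lemma 3 to every $U_q$. At $U_p$, take $\varphi=\Gamma a_p$. At a meter $U$, take $\Gamma a_U$ minus the contribution of the pairs with $t$ a top and $y'\in U$. Elsewhere take $\varphi=0$. Now apply Lemma 2 and add $\Gamma(\nu K+1)\chi_Y$. A regular tree then costs $c_1+\Pi+Q$, where $c_1$ is a constant and
$$\Pi=E+\Gamma|y-a_p|+\Gamma\sum_{\text{meters }U}a_U+\Gamma(\nu K+1)\xi,\qquad Q=\kappa xa_0+\sum_eF_e.\tag{5}$$
Both $|Q|$ and $|\mathrm{val}|$ are less than $\Gamma/2$. Since $c_1-c_0$ does not depend on $\Lambda$, we can choose $\Lambda$ so that every irregular tree costs at least $c_1+\Gamma(\nu K+1)$.

By Lemma 4, the sum $E+\Gamma|y-a_p|$ is nonnegative, and it is at least $\Gamma$ unless $x=y=a_p$. It can be made zero for every $a_p$. When $x=a_p$, the expression $Q$ is the value of the assignment. This proves the lemma for $\nu=0$.

*The effect of height.* Now let $\nu\ge1$ and $-1\le d\le K$. Consider a regular core tree of height at most $k-1-d$.

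If $\xi>0$, then $\Pi\ge\Gamma\nu d+\Gamma$. Suppose instead that $\xi=0$. In a meter $U$, the pocket of labels above $a_U$ is then a path of $k-1-\eta_U-a_U$ keys, hanging from a separator of depth $\eta_U$. The tree has height at least $k-1-a_U$, so $a_U\ge d$.

Together with (5) and the choice of $\Lambda$, this gives a dichotomy for every core tree $\mathcal T_0$ of height at most $k-1-d$. Either $w(\mathcal T_0)-\Gamma\nu d>c_1+\Gamma/2$, or $\mathcal T_0$ displays a synchronous assignment with all meters equal to $d$, and
$$w(\mathcal T_0)-\Gamma\nu d\ge c_1+\mathrm{val}.\tag{6}$$
For $d=-1$, only the first alternative is possible.

Conversely, take any synchronous assignment, with meter value $d$. Choose the mirror tops by Lemma 4, with $z=2a_p$. Make the meter pockets right paths, and make all other pockets perfectly balanced. This gives equality in (6). The pockets of labels above $d$ reach depth at most $k-1-d$. Every other pocket has height at most $K$, so it reaches depth at most $2h+p+2+K\le k-1-d$.

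*Letting the tree choose $d$.* Let the core have vertices $0,\dots,N'$. Add the vertices $-K-1,\dots,-1$, so that the members of $Y'=\{-K,\dots,0\}$ become new keys. With the convention $w(0,0)=0$, define
$$w'(u,v)=w(u_+,v_+)+A\chi_{Y'}(u,v),\qquad A=w(0,N')+\Gamma\nu.$$
The first term is admissible because its new rows repeat row 0. Hence so is $w'$.

Take a tree $\mathcal T$ of height at most $k$. Suppose its highest old key has $d+1$ proper ancestors. They are all new, so $-1\le d\le K$, and each pays $w(0,N')$ in the first term. Each of the other $K-d$ new keys lies in the left subtree of one of these ancestors or of the highest old key. The old keys induce a core tree $\mathcal T_0$ of height at most $k-1-d$, with chords $(\ell(t)_+,\rho(t))$. By Observation 2,
$$w'(\mathcal T)\ge\text{const}+A(K-d)+(d+1)w(0,N')+w(\mathcal T_0)=c_2+w(\mathcal T_0)-\Gamma\nu d.\tag{7}$$

For $d\ge0$, equality is attained with any core tree $\mathcal T_0$ of height at most $k-1-d$. Put $-d,\dots,0$ on a right path from the root, followed by $\mathcal T_0$. Make the remaining new keys a right path forming the left subtree of the root.

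The dichotomy, (7), and their equality cases prove (b) and (c) for $w'$, after renumbering the vertices. On the rectangle of an edge, we have added only functions of one coordinate to $F_e$, which proves (a). The plan has $2h+2p+3$ groups and $15^h=m^{O(1)}$, so the weights have the stated size. After tabulating the slope maxima and the prefix sums of $\pi$, each weight takes $O(1)$ operations. □

## 4. Static and Online Lower Bounds

One network proves both main theorems. Its variables, in order, are
$$I,\ M,\ T,\ M',\ J,\ T',\ J',$$
with values $i,a,t,a',j,t',j'$. The variables $I,J,J'$ are forward, with range $0,\dots,m-1$. The variables $T,T'$ are forward meters, and $M,M'$ are backward meters. The diagonals are $IT$, $TJ$, $IJ$, and $JJ'$. Take $\kappa=2$ and
$$\mathrm{val}=2ij'-ij'-ij-it-tj-t'j'+ia+2a'j+(m+K)|j-j'|.\tag{8}$$
Each term after the first is the matrix of one edge, and the other edges carry zero. All these matrices are Monge. In particular, $ia$ and $2a'j$ are Monge because $M$ and $M'$ are backward.

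When all meters equal $d$, expression (8) becomes
$$(i-d)(j'-j)+(m+K)|j-j'|.$$
The optimal assignments are therefore exactly those with $j=j'$, and *every* triple $(i,d,j)$ gives one.

Let $n$ be large and $4\log n\le k\le n/6$. Choose a power of two $m$ with $n/256<m\le n/128$, so that $h\le\log n-6$. Put $K=\lfloor(k-2h-9)/2\rfloor$. Then $K\ge k/4+1\ge\log(n+1)$. The last expression in (3) is at most $11m+5k\le n$. Thus Lemma 5 applies, and it gives weights $w$ bounded by a fixed polynomial in $n$.

For the KY problem we use the same network with $K=0$, making $M,T,M',T'$ ordinary variables with the single value 0. Then $\nu=0$, and no height restriction is needed.

From now on we identify each variable with the vertices carrying its values. Call a rectangle *strict* if $w$ has slack at least 1 on all its unit squares. By Lemma 5(a), the rectangles $I\times T$, $T\times J$, $I\times J$, $I\times J'$, and $T'\times J'$ are strict. Define
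$$\hat w(u,t,v)=w(u,t)+w(t,v)+w(u,v).$$
This is admissible, and
$$\hat w(\mathcal T)=2w(\mathcal T)-w(0,N)+\sum_uw(u,u+1).$$
So $w$ and $\hat w$ have the same optimal trees.

The next lemma is a version of the familiar fact that a large strictly Monge matrix absorbs an arbitrary perturbation. The *interior* of a rectangle or box omits the first and last value of each coordinate.

**Lemma 6.** *Let $0\le H\le\Delta$ and $P\ge2\Delta$. If $H(u,v)$ is supported on the interiors of strict rectangles, then $Pw-H$ is admissible. If $H(u,t,v)$ is supported on the interior of $I\times T\times J$, then $P\hat w-H$ is admissible.*

PROOF. A unit square that meets the support lies in a strict rectangle, or in the box. After scaling it has slack at least $P$, and subtracting $H$ removes at most $2\Delta$. At an interior point of a strict rectangle,
$$w(u,v)-w(u+1,v)\ge1+w(u,v-1)-w(u+1,v-1)\ge1.$$
Similarly, $w(u,v)-w(u,v-1)\ge1$. The corresponding differences of $\hat w$ are at least as large. Monotonicity and nonnegativity are therefore preserved. □

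PROOF OF THEOREM 1. The interior of $I\times T\times J$ has
$$R=(m-2)^2(K-1)=\Omega(kn^2)$$
points. For each such point $(i,t,j)$, some optimal tree contains the chords $(i,t)$, $(t,j)$, and $(i,j)$. In that tree, key $t$ has chord $(i,j)$. Lowering the single entry $(i,t,j)$ of $2\hat w$ by one thus lowers the optimum. By Lemma 6, the modified weights are admissible.

We finish with the standard sensitivity argument. With the same random bits, an algorithm behaves identically on the original and modified inputs until it evaluates the modified entry. The correct answers differ. So, on input $2\hat w$, it must evaluate that entry with probability at least $1/3$. Its expected number of evaluations on this input is at least $R/3$, which proves (a).

For (b), apply the same argument to $2w$ for the network without meters, using the $(m-2)^2$ interior points of $I\times J$. □

PROOF OF THEOREM 2. Let $\Delta=2^{\lceil\log n\rceil}$ and $P=(n+2)\Delta$. Let $H$ be an arbitrary function from the interior of $I\times T\times J$ to $\{0,\dots,\Delta-1\}$, extended by zero. Choose interior labels $(i^*,d^*,j^*)$. Let $G(u,v)$ equal $\Delta$ at the chord labeled $(i^*,j^*)$ in $I\times J'$ and at the chord labeled $(d^*,j^*)$ in $T'\times J'$, and let it be zero elsewhere. By Lemma 6,
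$$W=(Pw-G)+(P\hat w-H)$$
is admissible.

A tree that is not optimal for $w$ loses at least $3P$ in the scaled terms and recovers at most $P$ from $G$ and $H$. A tree that is optimal for $w$ displays an assignment $(i,d,j)$. It recovers exactly $H(i,d,j)<\Delta$ from $H$. From $G$ it recovers $2\Delta$ if $(i,d,j)=(i^*,d^*,j^*)$, and at most $\Delta$ otherwise. The optimum for $W$ is therefore
$$\text{const}-2\Delta-H(i^*,d^*,j^*).$$

The weights with $v\le\max J$ do not depend on $(i^*,d^*,j^*)$, and the later weights do not depend on $H$. Hence any desired entry of $H$ can be recovered, with probability at least $2/3$, from the algorithm's memory after step $\max J$.

This is a one-way protocol for the indexing problem on $R\log\Delta$ bits. Such a protocol needs a message whose length is linear in the number of bits [Kremer et al. 1999]. The memory therefore has $\Omega(kn^2\log n)$ bits.

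For the KY problem, use the network without meters and take $W=Pw-G-H$. Here $H$ is supported on the interior of $I\times J$, and $G$ has only its entry in $I\times J'$. A tree that is not optimal for $w$ loses at least $P$ and recovers less than $P$. The optimum is $\text{const}-\Delta-H(i^*,j^*)$, and the same argument gives $\Omega(n^2\log n)$ bits. □

## 5. A Further Application

With two-variable weights the input has only $O(n^2)$ entries, so counting evaluations cannot account for the factor $k$. Lemma 5 still gives a conditional bound.

The *Orthogonal Vectors* (OV) problem asks whether two sets of $V$ Boolean vectors contain a pair, one from each set, with integer inner product zero. The *OV hypothesis* states that for every $\varepsilon>0$ there is a $c$ such that dimension $c\log V$ cannot be handled in $O(V^{2-\varepsilon})$ time. It follows from the Strong Exponential Time Hypothesis [Williams 2005].

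**Theorem 3.** *Fix $0<\gamma<1$ and $\varepsilon>0$, and let $k=\lfloor n^\gamma\rfloor$. Assume the OV hypothesis. Given the table of an admissible integer function $w(u,v)$ with values at most $W$, the least cost of a tree of height at most $k$ cannot be computed in time $kn^{2-\varepsilon}(\log W)^{O(1)}$.*

PROOF. By repeating vectors, assume $V=m^2$ with $m$ a power of two. Index the first set as $A_{ij}$, for $0\le i,j<m$. Append to each vector of the second set its complement, and pad the vectors of the first set with zeros. The dimension is now $D=O(\log m)$, and every vector of the second set has exactly $D/2$ ones.

Put $n=(3D+12)m$ and $K=\lfloor k/4\rfloor$. Divide the second set into batches $C_0,\dots,C_K$, repeating vectors to fill the last batch. For each batch, form a network with variables
$$Y_0,\ M_0,\ Y_1,\ M_1,\ \dots,\ Y_D,\ M_D,\ J.$$
Its diagonals are $Y_{q-1}Y_q$ and $Y_qJ$ for $1\le q\le D$. The $M_q$ are meters of alternating directions, and all other variables are forward. The values $i_0$ of $Y_0$ and $j$ of $J$ lie in $0,\dots,m-1$. For $q\ge1$, the value of $Y_q$ is $y_q=2i_q+b_q$, with $0\le i_q<m$ and $b_q\in\{0,1\}$.

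Let $L=4Dm^2+1$ and $\kappa=4D$. For each $q\ge1$, use the following matrices.

| Edge from $Y_q$ to | Entry |
|---|---|
| its forward neighboring meter, of value $a$ | $L\big(-2y_qa+[b_q\ne C_a(q)]\big)$ |
| its backward neighboring meter, of value $a'$ | $2Ly_qa'$ |
| $Y_{q-1}$ | $L\,\lvert i_q-i_{q-1}\rvert$ |
| $J$ | $-2y_qj+b_qA_{i_qj}(q)$ |

The side $Y_0J$ carries $Dj$, and the remaining sides carry zero. A Boolean perturbation changes a slack by at most 2, so all the matrices are Monge.

Consider a synchronous assignment with meter value $d$. The products involving meters cancel. If $i_q\ne i_{q-1}$ or $b_q\ne C_d(q)$ for some $q$, the value is at least $L-4Dm^2>0$. Otherwise $\sum_qy_q=2Di_0+D/2$, and the value is
$$4Di_0j+Dj-2j\sum_qy_q+\sum_qC_d(q)A_{i_0j}(q)=A_{i_0j}\cdot C_d.$$
The least value is thus zero exactly when some vector of the batch is orthogonal to some $A_{ij}$.

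Here $p=2D+2$, $\nu=D+1$, and $\mu=2(D+1)m$. Since $k=o(m)$ and $\log n=o(k)$, condition (3) holds for large $m$. Lemma 5 produces the weights, each of $O(\log m)$ bits, in $O(n^2)$ operations.

There are $O(m^2/k)$ batches. An algorithm with the stated running time would therefore solve OV in time
$$\frac{m^2}{k}\big(n^2+kn^{2-\varepsilon}\big)(\log m)^{O(1)}=V^{2-\min(\gamma,\varepsilon)/2}(\log V)^{O(1)}.$$
The exponent does not depend on $c$, which contradicts the hypothesis. □
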